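# A Dichotomy for Exact Inference in Guarded Probabilistic MKNF Hybrid Knowledge Bases with Function Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** MKNF Hybrid Knowledge Bases couple an ontology with a normal logic program. Alberti et al. gave them an iterated fixpoint semantics in the presence of function symbols, as a basis for probabilistic query answering. In this paper, we determine when such query answering is possible. We assume guarded rules, rational probabilities and unique names in an infinite domain, and we restrict neither negation nor recursion. For every first order ontology language over unary and binary predicates that is closed under two explicit conservative extensions, we prove a dichotomy. If finite tree automata recognize the consistent ABoxes of each bounded treewidth, the query probabilities are exactly the algebraic numbers in $[0,1]$, and they can be computed if and only if the automata can. Otherwise they are exactly the left-$\Pi^1_1$ reals in $[0,1]$, and positivity is $\Pi^1_1$-complete for a single ontology. We also prove that exact inference is possible over $\mathcal{SROIQ}$ and over two-variable logic with counting.

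## 1 Introduction

Description Logics (DLs) reason under the open-world assumption, and logic programs under the closed-world assumption. The Hybrid Knowledge Bases (HKBs) of Motik and Rosati [17] combine the two in the logic of Minimal Knowledge and Negation as Failure (MKNF). Knorr et al. [15] gave HKBs a well-founded semantics.

Alberti, Zese, Riguzzi and Lamma [1] added function symbols, in order to describe unbounded processes such as the successive mutations of a virus. They defined an iterated fixpoint semantics and set two further goals: a probabilistic extension, and a query answering system for it. They reached the first in [3]. The second meets a basic obstacle. With function symbols, the well-founded semantics is $\Pi^1_1$-complete even without ontologies or probabilities [24], so the rules must be restricted. The ontology then has to reason about infinitely many individuals, and its answers feed back into the rules. Its decidability no longer guarantees anything.

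In this paper, we strengthen DL-safety to *guardedness* and ask which ontologies allow exact inference. Throughout, probabilities are rational and distinct ground terms denote distinct objects of an infinite domain. We call an ontology *finite-state* if, for each bound on treewidth, a finite tree automaton recognizes the ABoxes consistent with it. For ontology languages closed under two conservative extensions (Definition 4), we prove the following (Theorem 12).

- If all ontologies of the language are finite-state, the query probabilities are exactly the algebraic numbers in $[0,1]$.
- Otherwise they are exactly the left-$\Pi^1_1$ reals in $[0,1]$, as for unrestricted rules. Even telling probability $0$ from probability $1$ is then $\Pi^1_1$-hard.
- An exact inference algorithm exists if and only if the automata are computable.

We then compute the automata for the two-variable logic with counting $\mathcal C^2$ and for $\mathcal{SROIQ}$, the logic underlying OWL 2 DL. Guarded probabilistic HKBs over these logics therefore admit exact inference (Corollary 14). The rules may have function symbols of any arity, and recursion may pass through both negation and the ontology.

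Earlier exact methods for probabilistic programs with function symbols assume finitely many explanations [21], or solve systems of equations for restricted definite programs [9, 23]. They do not cover ontologies. Tree automata have been used for inference on finite probabilistic data of bounded treewidth [4]. Without probabilities, decidability is known for FDNC programs [7] and for guarded existential rules with well-founded negation [11], neither of which has an MKNF ontology component. To our knowledge, Corollary 14 is new even without probabilities. That $\mathcal{ALC}$ is finite-state follows from its translation into monadic disjunctive Datalog [5]. For $\mathcal C^2$, the closest result we know is the NP bound on data complexity in [19].

Our algorithm ends with a call to the probabilistic Rabin theorem of Niwiński, Parys and Skrzypczak [18]. Our treatment of $\mathcal C^2$ builds on the finite descriptions of infinite models of Grädel, Otto and Rosen [10]. The lower bound uses Myhill–Nerode classes as counter values, an idea that Zetzsche, Kuske and Lohrey [27] applied to word languages, together with Moschovakis's stage comparison [16].

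Section 2 gives the background. Section 3 defines guarded knowledge bases and finite-state ontologies. Section 4 proves the results, and Section 5 concludes.

## 2 Background

In this section, we fix the semantics and state the published results that we use.

### 2.1 Ontologies and rules

An *ontology* $\mathcal O$ is a finite set of function-free first order sentences over unary and binary predicates, possibly with equality and constants. A DL ontology is identified with its usual translation. An HKB is a pair $\langle\mathcal O,\mathcal P\rangle$, where $\mathcal P$ is a finite set of normal rules, with function symbols and without equality. A *DL-atom* is an atom whose predicate occurs in $\mathcal O$. An *ABox* is a set of ground DL-atoms.

All interpretations are infinite, and distinct ground terms denote distinct objects. For ontologies without equality, such as those of $\mathcal{ALC}$, this convention does not change entailment. A set $S$ of ground atoms is *consistent* if $\mathcal O\cup S$ has a model, and $\mathrm{Cn}(S)$ is the set of ground atoms true in all such models. The convention amounts to a recursive set of first order axioms, so entailment is compact and recursively enumerable.

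Non-DL-atoms do not affect consistency, and a consistent set entails only the non-DL-atoms that it contains. Since $\mathcal O$ is function-free, terms act as mere names. An ABox is consistent if and only if its arguments and the constants of $\mathcal O$ can denote distinct elements of an infinite model of $\mathcal O$ in which its atoms hold. Indeed, an elementary extension of that model has room for all other terms.

### 2.2 Iterated fixpoint semantics

Consider a ground program and a set $H$ of ground atoms containing all its atoms. Let $R_N(S)$ be the set of heads of the rules whose positive body is contained in $S$ and whose negated atoms are outside $N$. Put

$$G_N(S)=R_N(S)\cup(\mathrm{Cn}(S)\cap H),$$

$$G'_T(S)=\{a\in R_T(S)\mid T\cup\{a\}\text{ is consistent}\}\cup(\mathrm{Cn}(S)\cap H).$$

We represent an interpretation by the set $T$ of true atoms and the set $N$ of atoms that are not false. Complementing the operator *OpFalse* of [1] turns its greatest fixpoint into a least one. The iterated fixpoint operator of [1] then reads

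$$\mathrm{IFP}(T,N)=\big(\mathrm{lfp}\,[S\mapsto G_N(T\cup S)],\ \mathrm{lfp}\,[S\mapsto G'_T(N\cap S)]\big).$$

Pairs are ordered by $(T,N)\le(T',N')$ iff $T\subseteq T'$ and $N\supseteq N'$. The semantics is the least fixpoint of IFP. We work in the complete lattice of all pairs of subsets of $H$, so no coherence assumption is needed.

Let $\Gamma(N)=\mathrm{lfp}\,G_N$, $\Gamma'(T)=\mathrm{lfp}\,G'_T$ and $\Psi(T,N)=(\Gamma(N),\Gamma'(T))$. The next lemma is proved in [1] for function-free programs.

**Lemma 1.** *IFP and $\Psi$ have the same least fixpoint.*

*Proof.* $\Psi$ is monotone, so its transfinite stages increase. At each stage $(T,N)$ we thus have $T\subseteq\Gamma(N)$ and $\Gamma'(T)\subseteq N$. By the first inclusion, $\Gamma(N)$ is a fixpoint of $S\mapsto G_N(T\cup S)$. It is the least one because this map dominates $G_N$. By the second inclusion, all stages of $G'_T$ lie in $N$, so they are the stages of $S\mapsto G'_T(N\cap S)$. Hence IFP and $\Psi$ have the same stages. ∎

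**Lemma 2.** *Let $P'\subseteq P$ be ground programs such that every rule of $P\setminus P'$ has a positive non-DL body atom that is not a head in $P'$. Let $H$ contain the atoms of $P'$. Then the semantics of $P'$ on $H$ is the restriction to $H$ of the semantics of $P$ on the whole Herbrand base.*

*Proof.* Let $S=\Gamma_{P'}(N\cap H)$, computed on $H$, so that $\mathrm{Cn}(S)\cap H=S$. We claim that $\Gamma_P(N)=\mathrm{Cn}(S)$. The inclusion $\supseteq$ follows from the minimality of $S$.

For $\subseteq$, we show that $\mathrm{Cn}(S)$ is closed under the rules. This is trivial if $S$ is inconsistent. Otherwise, by minimality, every non-DL-atom of $\mathrm{Cn}(S)$ is a head in $P'$, so no rule of $P\setminus P'$ applies. Closure under $P'$ follows from $\mathrm{Cn}(S)\cap H=S$.

The same argument gives $\Gamma'_P(T)=\mathrm{Cn}(\Gamma'_{P'}(T\cap H))$ whenever $T\subseteq\mathrm{Cn}(T\cap H)$. By the claim, this condition holds at every stage of $\Psi$. The lemma follows by induction on the stages. ∎

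In particular, the choice of $H$ is immaterial. We use the whole Herbrand base unless stated otherwise.

### 2.3 Distribution semantics

We follow the possible-worlds approach of [22, 2, 3]. In a *probabilistic HKB* (PHKB), each rule $r$ carries a rational number $p\in(0,1]$, written $p::r$ and omitted when $p=1$. A *world* is obtained by keeping each ground instance $(r,\theta)$ independently with probability $p$.

A *query* $q$ is a function-free ground atom. Its probability $\Pr(q)$ is the completed product measure of the set of worlds in which $q$ is true. *Exact inference* means computing $\Pr(q)$ as an algebraic number, given by a polynomial and an isolating interval.

A real $\alpha$ is *left-$\Pi^1_1$* if $\{r\in\mathbb Q\mid r<\alpha\}$ is a $\Pi^1_1$ set. We use a theorem of Sacks and Tanaka (see [14]): if $E\subseteq\mathbb N\times2^{\mathbb N}$ is $\Pi^1_1$, then its sections $E_n$ are measurable, and "$E_n$ has measure greater than $r$" is a $\Pi^1_1$ relation of $n$ and the rational $r$.

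**Proposition 3.** *For all PHKBs, $\Pr(q)$ is defined, and $\Pr(q)>r$ is a $\Pi^1_1$ relation of the PHKB, $q$ and $r$. In particular, $\Pr(q)$ is left-$\Pi^1_1$.*

*Proof.* By compactness, $\Gamma(N)$ and $\Gamma'(T)$ are reached in $\omega$ steps. They are therefore uniformly arithmetical in $T$, $N$ and the world. The atom $q$ is true iff $q\in T$ for every pair with $\Psi(T,N)\le(T,N)$, which is a $\Pi^1_1$ condition. Finally, a random world is an arithmetical function of a sequence of fair coins. ∎

### 2.4 Tree automata and measure

On finite trees, every sentence of monadic second order logic (MSO) is effectively equivalent to a finite tree automaton [25]. On infinite binary trees, the same holds with parity automata, and validity is decidable [20]. Combined with this translation, Theorem 1.2 of [18] reads as follows.

**Probabilistic Rabin theorem.** *Label the nodes of the infinite binary tree independently and uniformly from a finite alphabet. The probability that a given MSO sentence holds is an algebraic number, and it can be computed from the sentence.*

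## 3 Guarded probabilistic HKBs with function symbols

In this section, we define the rule language and the property of ontologies on which inference depends.

### 3.1 Language

**Definition 1 (Guarded PHKB).** A rule is *guarded* if it satisfies two conditions.

1. If it has variables, then one positive non-DL body atom, the *guard*, contains all of them.
2. In each of its terms $f(t_1,\dots,t_n)$ with $n\ge1$, every $t_i$ is a variable or a constant, and all variables of the rule occur among the $t_i$.

A PHKB is guarded if all its rules are.

Condition 1 strengthens DL-safety. Condition 2 comes from the guarded clauses of [8]. It holds for guarded existential rules that are Skolemized over all their body variables. Function symbols may occur in bodies as well as in heads.

**Example 1 (Branching spillover).** In this variant of the running example of [1], each strain of a virus has three possible mutations. Let $\mathcal O=\{\exists\mathit{mutation}.\mathit{active}\sqsubseteq\mathit{risky}\}$, and let $\mathcal P$ be

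$$\begin{aligned}
&\mathit{virus}(t).\\
\tfrac12::{}&\mathit{child}(X,s_i(X))\leftarrow\mathit{virus}(X).\qquad(i=1,2,3)\\
&\mathit{virus}(Y)\leftarrow\mathit{child}(X,Y).\\
&\mathit{mutation}(X,Y)\leftarrow\mathit{child}(X,Y).\\
&\mathit{safe}(X)\leftarrow\mathit{virus}(X),\ \mathbf{not}\,\mathit{risky}(X).\\
&\mathit{active}(X)\leftarrow\mathit{virus}(X),\ \mathbf{not}\,\mathit{safe}(X).
\end{aligned}$$

The recursion passes through two negations and the ontology. A strain becomes safe once all its children have, so $\mathit{safe}(t)$ is true iff $t$ has finitely many descendants. Its probability is the least nonnegative solution of $x=((1+x)/2)^3$, namely $\sqrt5-2$.

### 3.2 Finite-state ontologies

We describe ABoxes of bounded treewidth by terms, as in [6].

**Definition 2 ($k$-expression).** Fix $\mathcal O$ and $k\ge1$, and call $1,\dots,k$ *ports*. A *$k$-expression* is a finite term built from a binary symbol $\oplus$, unary symbols $\mathrm{hide}_1,\dots,\mathrm{hide}_k$, and leaves. A leaf is either $\emptyset$ or a DL-atom whose arguments are ports or constants of $\mathcal O$.

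The ABox $A(e)$ of an expression $e$ consists of its leaf atoms, where each occurrence of port $i$ is replaced by the nearest $\mathrm{hide}_i$ node above it, if there is one. These nodes and the remaining ports count as distinct new names. We call $e$ consistent if $A(e)$ is.

Thus $\oplus$ glues two ABoxes along their ports, and $\mathrm{hide}_i$ makes port $i$ private.

**Definition 3 (Finite-state ontology).** $\mathcal O$ is *finite-state* if, for every $k$, its consistent $k$-expressions form a regular tree language. A class of ontologies is *effectively finite-state* if an automaton for this language can be computed from $\mathcal O$ and $k$.

Write $e\equiv e'$ if, for all $k$-expressions $g$, $e\oplus g$ is consistent exactly when $e'\oplus g$ is.

**Lemma 4.** *The relation $\equiv$ is a congruence. It has finite index iff the consistent $k$-expressions form a regular language.*

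*Proof.* Up to isomorphism of ABoxes, $\oplus$ is associative and commutative, and

$$A(\mathrm{hide}_i(e)\oplus g)\cong A(\mathrm{hide}_i(e)\oplus\mathrm{hide}_i(g))\cong A(e\oplus\mathrm{hide}_i(g)).\tag{$*$}$$

So $\equiv$ is a congruence. Taking $g=\emptyset$ shows that it respects consistency. If its index is finite, its classes are the states of a suitable automaton. Conversely, expressions that lead a deterministic bottom-up automaton to the same state are equivalent. ∎

**Example 2.** Decidable ontologies need not be finite-state. Take the $\mathcal{EL}^{++}$ axioms

$$a\circ b\sqsubseteq R,\qquad a\circ R\circ b\sqsubseteq R,\qquad A\sqcap\exists R.B\sqsubseteq\bot.$$

Let $e_n$ describe an $a$-path of length $n$ from an $A$-element to port 1. Let $g_m$ describe a $b$-path of length $m$ from port 1 to a $B$-element. Two ports suffice for both. For $n,m\ge1$, the expression $e_n\oplus g_m$ is inconsistent iff $n=m$, so $\equiv$ has infinite index.

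Unique names matter too. Dropping them amounts to replacing equality by a predicate axiomatized as a congruence. Then one functional role and the axiom $A\sqcap B\sqsubseteq\bot$ give infinite index: two paths from port 1, ending in $A$ and in $B$, clash iff they have the same length.

### 3.3 Closed ontology languages

We use two conservative extensions of an ontology. All added symbols are fresh, and all axioms are universally closed.

The *marker extension* $\mathcal O^?$ adds, for each unary or binary predicate $P$ of $\mathcal O$, the axiom

$$P^?_1(x)\to\neg P(x)\qquad\text{or}\qquad P^?_1(x)\wedge P^?_2(y)\to\neg P(x,y).$$

An ABox entails $P(\bar t)$ under $\mathcal O$ iff adding the markers $P^?_i(t_i)$ makes it inconsistent under $\mathcal O^?$.

The *switch extension* $\mathcal O^k$ allows parts of an ABox to be asserted hypothetically. It uses constants $c_1,\dots,c_k$ and adds

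$$\begin{gathered}
\mathit{On}(x)\vee\mathit{Off}(x),\qquad \mathit{On}(x)\wedge\mathit{Sub}(x,y)\to\mathit{On}(y),\qquad L_a(x)\wedge\mathit{On}(x)\to a,\\
P^\circ(x)\wedge\mathit{On}(x)\to P(x),\qquad P^\circ(x,y)\wedge(\mathit{On}(x)\vee\mathit{On}(y))\to P(x,y).
\end{gathered}$$

Here $P$ ranges over the predicates of $\mathcal O$ of the relevant arity. The symbol $a$ ranges over the atoms of these predicates whose arguments are among the $c_i$ and the constants of $\mathcal O$.

**Definition 4 (Closed language).** A class $\mathcal L$ of ontologies is a *closed language* if it contains the empty ontology and, with each $\mathcal O$, contains $\mathcal O^?$ and every $\mathcal O^k$.

The added axioms use two variables, so $\mathcal C^2$ with constants is a closed language.

## 4 Properties

In this section, we prove the upper bound, the lower bound and the resulting dichotomy. We then show that $\mathcal C^2$ and $\mathcal{SROIQ}$ lie on the decidable side.

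### 4.1 Exact inference over finite-state ontologies

Unravelling a program into a tree duplicates its random choices and so changes probabilities. We therefore need a tree in which each relevant ground instance occurs exactly once.

Fix a guarded program with at most $w\ge1$ variables per rule. Call a ground term *compound* if it is not a constant. For compound $t$, let $\mathrm{sub}(t)$ be the set of its compound immediate subterms. For a finite set $U$ of compound terms, let

$$\mathrm{new}(U)=\{t\mid\mathrm{sub}(t)=U\},\qquad B(U)=U\cup\mathrm{new}(U).$$

We call $B(U)$ the *bag* of $U$. The *children* of $U$ are the sets $V\subseteq B(U)$ with $|V|\le w$ and $V\not\subseteq U$. Let $\mathcal U$ consist of $\emptyset$ and all its descendants.

**Lemma 5.**

1. *$\mathcal U$ is a tree, and $B(U)\cap B(V)=V$ for each child $V$ of $U$.*
2. *If $U\in\mathcal U$, then $\mathcal U$ contains all subsets of $B(U)$ of size at most $w$, and it contains $\mathrm{sub}(t)$ for all $t\in B(U)$.*
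3. *The nodes whose bag contains a given term are connected.*

*Proof.* (1) The terms of $\mathrm{new}(U)$ all have the same depth, which exceeds that of each term of $U$. So if $t$ is a deepest member of a child $V$ of $U$, then $U=\mathrm{sub}(t)$. Hence parents are unique, and depth increases along edges. The terms of $\mathrm{new}(V)$ are deeper than those of $B(U)$, which gives the equation.

(2) Use induction on $U$. A subset of $B(U)$ of size at most $w$ is a child of $U$ or a subset of $U$. In the second case it is empty or lies in the bag of the parent of $U$. In particular $\{t\}\in\mathcal U$, and its parent is $\mathrm{sub}(t)$.

(3) If $t\in B(V)$ and $V\ne\mathrm{sub}(t)$, then $t\in V$, so $t$ is in the bag of the parent of $V$. Moving upwards, we keep $t$ until we reach $\mathrm{sub}(t)$. ∎

**Theorem 6.** *Let $\langle\mathcal O,\mathcal P\rangle$ be a guarded PHKB such that $\mathcal O^?$ is finite-state. Then every query probability is algebraic. It can be computed from the input and an automaton for the consistent $k$-expressions of $\mathcal O^?$, where $k$ is computable from the input.*

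*The same holds for Boolean combinations of events of the forms "$q$ is true", "$q$ is false" and "the true atoms are consistent". Given the automaton, one can also decide whether such an event contains all worlds.*

*Proof.* We express the event in MSO over a randomly labelled tree.

*Relevant instances.* An atom is *visible* at $U\in\mathcal U$ if its compound arguments lie in $B(U)$. It is *local* if it is visible somewhere. Queries are visible at the root. The *home* of an instance $(r,\theta)$ is the set of compound terms in the range of $\theta$. The instance is *active* if its home is in $\mathcal U$. By condition 2 of Definition 1, all atoms of an active instance are visible at its home.

Conversely, suppose the guard of an instance is visible at $U$. If the guard in $r$ is function-free, the home is a subset of $B(U)$ of size at most $w$. Otherwise the home is $\mathrm{sub}(t)$ for an argument $t\in B(U)$. In both cases the instance is active, by Lemma 5(2).

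So the guard of an inactive instance is never the head of an active one. By Lemma 2, we may restrict every world to active instances and local atoms.

*Coding the tree.* Bags have bounded size. Going down the tree, assign ports to terms: the members of $\mathrm{new}(U)$ receive the least ports not used in $U$, in a fixed order of their descriptions. Here the description of a term is its function symbol with its list of argument ports and constants. Also reserve one separate port for each constant not in $\mathcal O$. This requires a computable number $k$ of ports.

Call the set of ports of $U$ its *type*. The type of $U$ determines the descriptions of the terms in $\mathrm{new}(U)$ and the types of the children of $U$. Distinct children have distinct types. Identifying a node with the sequence of types leading to it, we see that $\mathcal U$ is a computable regular subset of a full finitely branching tree.

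*Coding atoms.* A *pattern* is an atom over ports and constants. A set $S$ of local atoms is coded by finitely many sets of nodes: for each pattern, the nodes at which it denotes a member of $S$. By Lemma 5(1) and (3), a family of sets is such a code iff

- the patterns at each node use only constants and ports of its bag, and
- each child $V$ agrees with its parent on the patterns over constants and ports of $V$.

So MSO can quantify over sets of local atoms.

*Coding worlds.* A *slot* is a rule with a map from its variables to unreserved ports and constants. The instances with home $U$ correspond bijectively to the slots whose set of ports is the type of $U$.

Let $D$ be a common denominator of the rule probabilities. Label each node by a uniformly random map from slots to $\{1,\dots,D\}$. Keep an instance of $p::r$ iff its slot has value at most $pD$ at its home. Each active instance has one home and one slot, so this produces the correct distribution.

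*Consistency.* Let $S$ be a set of local atoms, possibly including markers, and let $W$ be a finite subtree containing the root. For $U\in W$, define $e_U$ bottom-up as the $\oplus$, in a fixed order, of

- the DL-patterns of $S$ at $U$, and
- for each child $V\in W$, the expression $e_V$ with the ports of $\mathrm{new}(V)$ hidden.

By Lemma 5, $A(e_\emptyset)$ is a renaming of the set of DL-atoms of $S$ visible in $W$. By compactness, $S$ is inconsistent iff $e_\emptyset$ is inconsistent for some $W$.

Take the automaton for $\mathcal O^?$ to be deterministic and bottom-up. Its state on $e_U$ depends only on the patterns at $U$ and on the types and states of the children of $U$ in $W$. An MSO formula can guess the finite set $W$ and these states, and check them. So consistency of $S$ is MSO-definable.

*The fixpoint.* The relation $a\in\mathrm{Cn}(S)$ is now definable too. For a DL-atom $a$, add its markers and test for inconsistency. For any other atom, test whether $a\in S$ or $S$ is inconsistent. The set $R_N(S)$ is definable from the labels, because each instance is visible at its home.

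Hence $G_N$ and $G'_T$ are definable. The least fixpoint of a definable monotone operator is definable as the meet of its prefixpoints. This yields $\Gamma$ and $\Gamma'$, then $\Psi$, and then the semantics, by Lemma 1.

Finally, embed the finitely branching tree in the binary tree in the usual way, ignoring the labels of the extra nodes. The claims follow from the probabilistic Rabin theorem and from Rabin's theorem. ∎

**Proposition 7.** *Every algebraic number $\alpha\in[0,1]$ is a query probability of a guarded PHKB with the empty ontology.*

*Proof.* Assume $0<\alpha<1$, the other cases being trivial. Choose rationals $0<r<\alpha<s<1$ such that $\alpha$ is the only root of its minimal polynomial in $[r,s]$. Then $\beta=(\alpha-r)/(s-r)$ is the only root in $[0,1]$ of some $g\in\mathbb Q[x]$ with $g(0)>0>g(1)$.

For small rational $\varepsilon>0$, the polynomial $F(x)=x+\varepsilon g(x)$ satisfies $F'>0$ on $[0,1]$ and $0<F(0)<F(1)<1$. Its only fixpoint in $[0,1]$ is $\beta$. By Bernstein's theorem, a polynomial that is positive on $[0,1]$ has positive Bernstein coefficients in all large degrees. Applying this to $F'$ gives

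$$F(x)=\sum_{j=0}^d b_j\binom dj x^j(1-x)^{d-j}$$

with rationals $0<b_0<\dots<b_d<1$. Put $b_{-1}=0$ and $p_j=(b_j-b_{j-1})/(1-b_{j-1})$. Take the following rules, for $1\le i\le d$, $0\le j\le d$ and $J\subseteq\{1,\dots,d\}$:

$$\begin{gathered}
n(0).\qquad n(f_i(X))\leftarrow n(X).\qquad p_j::t_j(X)\leftarrow n(X).\\
\mathit{win}(X)\leftarrow t_{|J|}(X),\ \{\mathit{win}(f_i(X))\}_{i\in J}.
\end{gathered}$$

The events $\mathit{win}(f_i(0))$ are independent, and each has the same probability $x$ as $\mathit{win}(0)$. If exactly $j$ of them hold, then $\mathit{win}(0)$ has probability $1-\prod_{i\le j}(1-p_i)=b_j$. So $x=F(x)$, and $x=\beta$. Adding the rules $r::q$ and $\frac{s-r}{1-r}::q\leftarrow\mathit{win}(0)$ gives $\Pr(q)=r+(s-r)\beta=\alpha$. ∎

### 4.2 Ontologies that are not finite-state

Fix an ontology $\mathcal O$ that has a model, and numbers $k\ge1$ and $m\ge3$. We build a guarded program over $\mathcal O^k$ that generates random $k$-expressions and tests them for consistency under $\mathcal O$. A rule with several heads abbreviates one rule for each head.

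The first group of rules creates *samples*, arranged in infinite streams. Here $\bar X=X_1,\dots,X_m$, the constant $d$ is fresh, and $\bar Y$ ranges over all $m$-tuples of variables from $\bar X,Y$.

$$\begin{aligned}
&\mathit{sample}(d).\qquad\mathit{tup}(d,\dots,d).\\
&\mathit{str}(\bar X,s(\bar X))\leftarrow\mathit{tup}(\bar X).\\
&\mathit{str}(\bar X,s'(\bar X,Y))\leftarrow\mathit{str}(\bar X,Y).\\
&\mathit{sample}(Y),\ \mathit{tup}(\bar Y)\leftarrow\mathit{str}(\bar X,Y).
\end{aligned}$$

Samples are *linked* if they occur together in a true $\mathit{tup}$ atom. Every $m$-tuple formed from a linked set satisfies $\mathit{tup}$. We write $\mathit{tup}[\bar V]$ for the $\mathit{tup}$ atom that lists the variables $\bar V$, padded by repetition.

The second group grows a random expression below each sample. List the symbols of $k$-expressions as $\sigma_1=\emptyset,\sigma_2,\dots,\sigma_n$. Put $p_n=1$, and $p_j=2/3$ for $j<n$. Let $\nu$ abbreviate $\mathit{node}(G,\bar Z)$, where $\bar Z=Z_1,\dots,Z_k$. Let $\bar a[\bar Z]$ be $\bar a$ with each port $i$ replaced by $Z_i$.

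$$\begin{aligned}
&\mathit{node}(G,c_1,\dots,c_k)\leftarrow\mathit{sample}(G).\\
p_j::{}&\mathit{coin}_j(G)\leftarrow\nu.\\
&\mathit{lab}_{\sigma_j}(G)\leftarrow\mathit{coin}_j(G),\ \mathbf{not}\,\mathit{coin}_1(G),\dots,\mathbf{not}\,\mathit{coin}_{j-1}(G).\\
&\mathit{node}(f(G,\bar Z),\bar Z),\ \mathit{Sub}(G,f(G,\bar Z))\leftarrow\nu,\ \mathit{lab}_\oplus(G).\qquad(f\in\{l,r\})\\
&\mathit{node}(l(G,\bar Z),\bar Z[i:=G]),\ \mathit{Sub}(G,l(G,\bar Z))\leftarrow\nu,\ \mathit{lab}_{\mathrm{hide}_i}(G).\\
&\mathit{leaf}_P(G,\bar a[\bar Z]),\ P^\circ(\bar a[\bar Z])\leftarrow\nu,\ \mathit{lab}_{P(\bar a)}(G).\\
&L_{P(\bar c)}(G)\leftarrow\mathit{leaf}_P(G,\bar c).\qquad(\text{for each predicate }L_{P(\bar c)}\text{ of }\mathcal O^k)
\end{aligned}$$

The third group performs the tests.

$$\begin{aligned}
&\mathit{Sub}(t(X,Y,Z),V)\leftarrow\mathit{tup}[X,Y,Z].\qquad(V\in\{X,Y,Z\})\\
&\mathit{con}(X,Y,Z)\leftarrow\mathit{tup}[X,Y,Z],\ \mathbf{not}\,\mathit{Off}(t(X,Y,Z)).
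\end{aligned}$$

All these rules are guarded. Any rules added later contain no DL-atoms and have new predicates in their heads. For a sample $g$, let $A_g$ be the set of atoms $P(\bar z)$ such that $\mathit{leaf}_P(h,\bar z)$ is true for a node $h$ of the tree of $g$.

**Lemma 8.** *In every world, the atoms of the three groups are two-valued. For linked samples, $\mathit{con}(g_1,g_2,g_3)$ is true iff $A_{g_1}\cup A_{g_2}\cup A_{g_3}$ is consistent under $\mathcal O$. Added rules are evaluated on top of these atoms under the ordinary well-founded semantics.*

*Proof.* Call the atoms of $\mathit{Sub}$, $P^\circ$ and $L_a$ *input atoms*. Let $H$ consist of these, the $\mathit{Off}$ atoms and the non-DL-atoms.

Every $S\subseteq H$ is consistent under $\mathcal O^k$. To see this, take a model of $\mathcal O$, make $\mathit{On}$ empty and $\mathit{Off}$ total, and make exactly the input atoms of $S$ true. It follows that $G'_T=G_T$, and that $S$ entails no new input atom. Since $\mathit{Off}$ occurs only positively in $\mathcal O^k$, the entailment of a new $\mathit{Off}$ atom depends only on the input atoms of $S$.

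By compactness, the ontology therefore acts as a set of definite rules with $\mathit{Off}$ atoms as heads and input atoms as bodies. So $\Psi$ computes the well-founded model of an ordinary program [26]. The part formed by these rules and the three groups is locally stratified; for the second group, use the depth of the node term. This part is thus two-valued, and it does not depend on the added rules.

Let $u=t(g_1,g_2,g_3)$. Suppose $\mathit{Off}(u)$ fails in a model of $\mathcal O^k$ and the true input atoms. Then $\mathit{On}$ holds at $u$ and at all nodes of the three trees. Hence the model satisfies each atom of the $A_{g_i}$: through $P^\circ$ if the atom has a tree node as an argument, and through $L_a$ otherwise.

Conversely, take a model of $\mathcal O$ and the three ABoxes. Interpret the input predicates by the true input atoms. Interpret $\mathit{On}$ by $u$ and the nodes of the three trees, and $\mathit{Off}$ by the complement. Distinct samples have disjoint trees, so a $P^\circ$ or $L_a$ atom with an $\mathit{On}$ argument comes from one of these three trees. All switch axioms therefore hold, and $\mathit{Off}(u)$ fails. ∎

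The trees of distinct samples are independent branching processes with mean offspring at most $2/3$, and every expression has positive probability. There are countably many samples and streams. So the following holds almost surely: the tree of each sample $g$ is a finite expression $e_g$, and each stream contains every expression infinitely often. The ABox $A_g$ is a copy of $A(e_g)$, with ports $c_i$ and with hidden names private to $g$.

This lets guarded rules quantify over all expressions. Let $\mathfrak E$ be the structure with countably infinitely many copies of each $k$-expression, and write $e_u$ for the expression of an element $u$. In $\mathfrak E$:

- $\mathit{lab}_\sigma(u)$ holds iff the root of $e_u$ is $\sigma$;
- $\mathit{con}(u,v,z)$ holds iff the $\oplus$ of the expressions of the distinct members of $\{u,v,z\}$ is consistent.

A linked tuple $\bar g$ *matches* a tuple $\bar u$ of $\mathfrak E$ if the two have the same expressions and the same equalities between entries.

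**Lemma 9.** *Let $Q$ be a normal program without function symbols or constants, with at most $m$ variables per rule. Suppose it uses $\mathit{lab}_\sigma$ and $\mathit{con}$ only in bodies, and that all its other predicates are new. Add $Q$ to the three groups, giving each rule with variables $\bar V$ the guard $\mathit{tup}[\bar V]$. Almost surely, whenever $\bar g$ matches $\bar u$, each atom $p(\bar g)$ of $Q$ has the truth value of $p(\bar u)$ in the well-founded model of $Q$ over $\mathfrak E$.*

*Proof.* For $\mathit{lab}_\sigma$ this is immediate, and for $\mathit{con}$ it is Lemma 8.

Let $\bar g$ match $\bar u$. Every linked extension of $\bar g$ matches an extension of $\bar u$, because $\mathfrak E$ has infinitely many copies of each expression. Conversely, let $\bar g$ have fewer than $m$ distinct entries, and extend $\bar u$ by a new element. The stream of a $\mathit{tup}$ atom containing $\bar g$ supplies a new sample with the same expression, and this sample is linked to $\bar g$.

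Hence each instance of a rule with head $p(\bar g)$ and a true guard is matched, atom by atom, by an instance with head $p(\bar u)$, and vice versa. By induction, matching atoms agree at all inner and outer stages of the alternating fixpoint. ∎

The *rank* of $u\in\mathfrak E$ is the least height of an expression equivalent to $e_u$. Leaves have height $0$.

**Lemma 10.** *Suppose $\equiv$ has infinite index. Then every natural number is a rank. Over $\mathfrak E$, programs as in Lemma 9 define every recursive relation on ranks by a two-valued predicate. For every $\Pi^1_1$ set $X\subseteq\mathbb N$, such a program defines a predicate that is true exactly on the elements whose rank is in $X$.*

*Proof.* There are finitely many expressions of each height, so the ranks are unbounded. Since $\equiv$ is a congruence, an expression of height and rank $n+1$ has an immediate subexpression of rank $n$. So all ranks occur.

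Nonrecursive rules define every first order definable relation of $\mathfrak E$, with equality given by the fact $\mathit{eq}(X,X)$. The relation $e_u\equiv e_v$ is defined by

$$\forall z\notin\{u,v\}\ \big(\mathit{con}(u,u,z)\leftrightarrow\mathit{con}(v,v,z)\big).$$

Next, for each symbol $\sigma$, we define a relation $\mathit{Op}_\sigma(u,u_1,\dots,u_j)$. It says that the $u_i$ are distinct and that $e_u\equiv\sigma(e_{u_1},\dots,e_{u_j})$.

- For a leaf $\sigma$, require some $v$ with $\mathit{lab}_\sigma(v)$ and $e_v\equiv e_u$.
- For $\oplus$, require $u_1\neq u_2$, and $\mathit{con}(u,u,z)\leftrightarrow\mathit{con}(u_1,u_2,z)$ for all $z\notin\{u,u_1,u_2\}$.
- For $\mathrm{hide}_i$, require some $v$ with root $\mathrm{hide}_i$ and $e_v\equiv e_u$, such that $\mathit{con}(v,v,z)\leftrightarrow\mathit{con}(u_1,u_1,z)$ for all $z\notin\{v,u_1\}$ with root $\mathrm{hide}_i$. By $(*)$, this last condition says exactly that $e_v\equiv\mathrm{hide}_i(e_{u_1})$.

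An element $u$ has rank at most $n$ iff $\mathit{Op}_\sigma(u,\bar u)$ holds for some $\sigma$ and some $\bar u$ whose ranks are all below $n$. For each $\sigma$, add the rule

$$\mathit{le}(U,V)\leftarrow\mathit{Op}_\sigma(U,U_1,\dots,U_j),\ \mathbf{not}\,\mathit{le}(V,U_1),\dots,\mathbf{not}\,\mathit{le}(V,U_j).$$

We show two statements by induction on $n=\mathrm{rank}(u)$.

(a) *If $\mathrm{rank}(v)\ge n$, then $\mathit{le}(u,v)$ is true.* Decompose $u$ into elements $u_i$ of rank below $n$. Each $\mathit{le}(v,u_i)$ is false by (b) for smaller ranks, so the rule applies.

(b) *If $\mathrm{rank}(v)>n$, then $\mathit{le}(v,u)$ is false.* Every decomposition of $v$ has a component $v_i$ of rank at least $n$. By (a), $\mathit{le}(u,v_i)$ is true. So every rule for $\mathit{le}(v,u)$ has a false body.

Thus $\mathit{le}$ is two-valued and compares ranks. Zero, successor and equality of ranks are first order definable from it. From these, definite rules define every recursive relation, by simulating a counter machine.

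Finally, let $X$ be $\Pi^1_1$. By Kleene's normal form, there is a recursive relation $E$ such that $n\in X$ iff no infinite sequence $0=x_0,x_1,\dots$ satisfies $E(n,x_i,x_{i+1})$ for all $i$. Add

$$\begin{gathered}
\mathit{wf}(N,Y)\leftarrow\mathbf{not}\,\mathit{bad}(N,Y).\qquad \mathit{bad}(N,Y)\leftarrow E(N,Y,Z),\ \mathbf{not}\,\mathit{wf}(N,Z).\\
\mathit{in}(N)\leftarrow\mathit{zero}(Y),\ \mathit{wf}(N,Y).
\end{gathered}$$

A $\mathit{wf}$ atom becomes true exactly when those of all its $E$-successors have become true. So $\mathit{wf}$ is true exactly on the well-founded part of $E$, and $\mathit{in}$ is the required predicate. ∎

**Theorem 11.** *Suppose the consistent $k$-expressions of $\mathcal O$ do not form a regular language. Then the following hold for guarded PHKBs with the fixed ontology $\mathcal O^k$.*

1. *Deciding $\Pr(q)>0$ is $\Pi^1_1$-complete. Hardness holds on instances with $\Pr(q)\in\{0,1\}$.*
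2. *Every left-$\Pi^1_1$ real in $[0,1]$ is a query probability.*

*Proof.* The language is nonempty, so $\mathcal O$ has a model. By Lemma 4, $\equiv$ has infinite index. We apply Lemmas 9 and 10, with $m$ large enough for the program at hand.

(1) Membership is Proposition 3. For hardness, let $X$ be $\Pi^1_1$-complete. Given $n$, add rules stating that $q$ holds if $\mathit{in}$ holds for some element of rank $n$. Then $\Pr(q)=1$ if $n\in X$, and $\Pr(q)=0$ otherwise.

(2) Let $\alpha\in[0,1]$ be left-$\Pi^1_1$. Let $X$ be the set of numbers with a binary expansion $1b_1\dots b_j$ such that $0.b_1\dots b_j+2^{-j}<\alpha$. This set is $\Pi^1_1$; let $\mathit{in}$ define it.

For $b\in\{0,1\}$, let $\mathit{next}_b(u,v)$ express $\mathrm{rank}(v)=2\,\mathrm{rank}(u)+b$. Let $\mathit{next}_*(u,v)$ express $\mathrm{rank}(v)=1$. Write $\hat U$ for $m$ repetitions of the variable $U$, and add the following guarded rules for $b\in\{*,0,1\}$:

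$$\begin{aligned}
&\mathit{go}_*(d).\\
&\mathit{look}_b(U,s(\hat U))\leftarrow\mathit{go}_b(U).\\
&\mathit{look}_b(U,s'(\hat U,Y))\leftarrow\mathit{look}_b(U,Y),\ \mathbf{not}\,\mathit{next}_b(U,Y).\\
&\mathit{cur}(Y)\leftarrow\mathit{look}_b(U,Y),\ \mathit{next}_b(U,Y).\\
\tfrac12::{}&\mathit{go}_1(U)\leftarrow\mathit{cur}(U).\\
&\mathit{go}_0(U)\leftarrow\mathit{cur}(U),\ \mathbf{not}\,\mathit{go}_1(U).\\
&q\leftarrow\mathit{cur}(U),\ \mathit{in}(U).
\end{aligned}$$

Each search selects the first suitable sample of a stream. Almost surely, $\mathit{cur}$ is therefore true on one sequence $g_0,g_1,\dots$ of samples of increasing depth, and false elsewhere. The rank of $g_j$ has binary expansion $1b_1\dots b_j$, where the $b_i$ are independent fair coins. So $q$ is true iff $0.b_1\dots b_j+2^{-j}<\alpha$ for some $j$, that is, iff $0.b_1b_2\ldots<\alpha$. This event has probability $\alpha$. ∎

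### 4.3 The dichotomy

**Theorem 12.** *Let $\mathcal L$ be a closed language, and consider the guarded PHKBs with an ontology in $\mathcal L$.*

1. *If every ontology of $\mathcal L$ is finite-state, the query probabilities are exactly the algebraic numbers in $[0,1]$.*
2. *Otherwise they are exactly the left-$\Pi^1_1$ reals in $[0,1]$, and deciding $\Pr(q)>0$ is $\Pi^1_1$-complete for some fixed ontology of $\mathcal L$.*
3. *The following are equivalent: (i) $\mathcal L$ is effectively finite-state; (ii) there is an exact inference algorithm; (iii) $\Pr(q)>0$ is decidable.*

*Proof.* Item 1 follows from Theorem 6 and Proposition 7. Item 2 follows from Theorem 11 and Proposition 3. In item 3, (i) implies (ii) by Theorem 6, and (ii) clearly implies (iii).

Assume (iii). By item 2, every ontology of $\mathcal L$ is finite-state. Given $\mathcal O$ and $k$, first test whether $\mathcal O$ has a model. It has one iff a fresh query has probability $0$ under the empty program. If it has none, output an automaton for the empty language.

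Otherwise, enumerate the deterministic bottom-up automata. For each one, take the three groups of rules over $\mathcal O^k$, and add guarded rules that run the automaton on the trees. For example, a transition $\oplus(a,b)\mapsto c$ gives

$$\mathit{st}_c(G)\leftarrow\nu,\ \mathit{lab}_\oplus(G),\ \mathit{st}_a(l(G,\bar Z)),\ \mathit{st}_b(r(G,\bar Z)).$$

Let $q$ hold iff the verdict of the automaton at $d$ disagrees with $\mathit{con}(d,d,d)$. Every expression occurs at $d$ with positive probability. So, by Lemma 8, $\Pr(q)=0$ iff the automaton is correct. A correct automaton exists, so the search terminates. ∎

In particular, every closed language that contains an ontology of Example 2 falls under item 2.

### 4.4 Two-variable logic with counting and $\mathcal{SROIQ}$

These logics lack the tree model property, and a model may connect ABox individuals that are far apart. We show that finitely many local patterns nevertheless account for all consistent ABoxes.

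**Theorem 13.** *$\mathcal C^2$ with constants is effectively finite-state.*

*Proof.* Replace each constant $c$ of the ontology by a predicate $N_c$ with exactly one element, and add $N_c(c)$ to all ABoxes. By [19, Lemma 1], we can compute a sentence

$$\varphi=\forall x\forall y\,(x=y\vee\alpha(x,y))\ \wedge\ \bigwedge_h\forall x\,\exists^{=n_h}y\,(x\ne y\wedge f_h(x,y)),$$

with $\alpha$ quantifier-free and the $f_h$ binary predicates, that implies the ontology and holds in an expansion of each of its infinite models. An ABox is thus consistent iff it has an injective homomorphism into an infinite model of $\varphi$.

*Templates.* A *1-type* is the atomic type of an element, and a *2-type* is that of an ordered pair of distinct elements. We consider only 2-types that satisfy $\alpha(x,y)\wedge\alpha(y,x)$, and only structures all of whose 2-types do. As in [19], a 2-type $\tau$ is a *message* if it contains some $f_h(x,y)$. It is *silent* if neither it nor its converse $\tau^{-1}$ is a message.

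Let $\mathfrak C$ be a finite, possibly empty, structure with a set $K$ of distinguished elements, the *kings*. A *colour* consists of

- a 1-type $\pi$,
- for each king $c$, a 2-type $\tau_c$ from $\pi$ to the 1-type of $c$, and
- a multiset of messages starting in $\pi$, called the *star*.

We require that, for each $h$, exactly $n_h$ of all these 2-types contain $f_h(x,y)$, counting multiplicities. There are finitely many colours.

In a structure extending $\mathfrak C$, a non-king *fits* a colour if it has the 1-type $\pi$, has the 2-type $\tau_c$ to each king $c$, and sends to non-kings a submultiset of the star. The rest of the star forms its *open* messages. A colour *serves* a message $\tau$ if $\tau$ ends in its 1-type and, in case $\tau^{-1}$ is a message, its star contains $\tau^{-1}$.

A *template* consists of $\mathfrak C$, $K$, a colour for each non-king of $\mathfrak C$, and a nonempty set of *free* colours. It must satisfy four decidable conditions.

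- **(T1)** For each $h$, every king sends exactly $n_h$ messages containing $f_h(x,y)$ within $\mathfrak C$. In a free colour, no $\tau_c^{-1}$ is a message.
- **(T2)** Each non-king of $\mathfrak C$ fits its colour in $\mathfrak C$.
- **(T3)** Each message that is open in $\mathfrak C$, and each message in the star of a free colour, is served by a free colour.
- **(T4)** Any two 1-types of assigned or free colours, equal or not, are joined by a silent 2-type.

A structure *follows* the template if it contains a copy of $\mathfrak C$ as an induced substructure, the non-kings of this copy fit their colours, and every element outside the copy fits a free colour. For each template $t$, this is expressed by a computable first order sentence $\chi_t$. The property passes to substructures that contain the copy of $\mathfrak C$.

*Claim 1: every infinite model of $\varphi$ follows a template.*

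Let the kings be the elements whose 1-type is realized finitely often. Give each non-king the colour that records its 2-types to the kings and all its messages to non-kings. Let the free colours be those realized infinitely often. Let $\mathfrak C$ consist of the kings and the elements whose colour is not free.

A king sends finitely many messages, so all its recipients lie in $\mathfrak C$. This gives (T1). Condition (T2) is immediate.

For (T3), a message that is open in $\mathfrak C$ goes to an element outside $\mathfrak C$, whose colour serves it. Now let $\tau$ be in the star of a free colour. Its target 1-type is realized infinitely often, so it belongs to a free colour. This suffices if $\tau^{-1}$ is not a message. If $\tau^{-1}$ is a message, each element receives $\tau$ only boundedly often. The infinitely many senders then have infinitely many recipients, and one of these lies outside $\mathfrak C$.

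For (T4), choose two disjoint sets of $n$ elements with the given 1-types. At most $2n\sum_h n_h$ of the $n^2$ pairs between them carry a message. For large $n$, some pair is silent.

*Claim 2: every finite structure that follows a template extends to an infinite model of $\varphi$.*

Fix the colours of its non-kings. Let $\tau$ be an open message of an element $x$. By (T3), some free colour serves $\tau$. Add a new element $y$ of that colour. Join $x$ to $y$ by $\tau$, join $y$ to the kings as its colour prescribes, and join $y$ silently to all other elements, using (T4). The result follows the template. The element $x$ has one open message fewer, and no other old element sends a new message.

Repeat this step fairly. Also add, infinitely often, an element of a free colour that is joined to the kings as prescribed and silently to all non-kings. In the limit no message is open, so the non-kings satisfy the counting conjuncts of $\varphi$. The kings satisfy them by (T1). This proves the claim.

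*Finitely many templates suffice.* By Claim 1, the set consisting of $\varphi$, the infinity axioms and all $\neg\chi_t$ is unsatisfiable. By compactness, this already holds for finitely many templates $t_1,\dots,t_n$, which we can find by enumerating first order proofs. Together with Claim 2, this gives a criterion: a finite ABox $A$ is consistent iff it maps injectively and homomorphically into a finite structure that follows some $t_i$.

*The automaton.* We may take that structure to consist of $\mathfrak C$ and the names of $A$. Consider a pair of non-kings that is not contained in $\mathfrak C$ and does not occur together in an atom of $A$. Making this pair silent preserves all conditions. So a witness of consistency is specified by

- the template $t_i$,
- a partial injection from the names of $A$ to $\mathfrak C$,
- a free colour for each remaining name, and
- a 2-type for each pair of distinct names that occur together in an atom.

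One must check that these data agree with each other and with $A$, and that no star is exceeded. The last check requires counting only up to a constant.

For $A=A(e)$, the atoms are the leaves of $e$, apart from the fixed atoms $N_c(c)$. The names are ports, constants and hide nodes, and their incidence with the leaves is MSO-definable in $e$. So a computable MSO sentence over $e$ can guess and check a witness. By [25], it yields the required automaton. ∎

**Corollary 14.** *Exact inference is possible for guarded PHKBs whose ontology is in $\mathcal C^2$ or in $\mathcal{SROIQ}$, under unique names. The other conclusions of Theorem 6 hold effectively as well.*

*Proof.* Both logics are closed under $\mathcal O\mapsto\mathcal O^?$, since the binary marker axiom is $P_1^?\sqsubseteq\forall P.\neg P_2^?$. By Theorems 6 and 13, it suffices to compute, for each $\mathcal{SROIQ}$ ontology, a $\mathcal C^2$ ontology with the same consistent ABoxes over its signature. The standard elimination of role chains [13] does this. We recall why.

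After naming subconcepts, the ontology consists of three parts: a set $\mathcal R$ of role inclusions, axioms $A\sqsubseteq\forall R.B$, and a $\mathcal C^2$ sentence $\psi$ in which non-simple roles occur only positively. We include in $\psi$ the inclusions between simple roles.

Since $\mathcal R$ is regular, for each role $R$ one can compute a finite automaton for the words $S_1\dots S_n$ of roles and inverse roles with $\mathcal R\models S_1\circ\dots\circ S_n\sqsubseteq R$ [12]. Drop $\mathcal R$, and replace each axiom $A\sqsubseteq\forall R.B$ by the following axioms over fresh concepts $Q_s$:

- $A\sqsubseteq Q_s$ for each initial state $s$;
- $Q_s\sqsubseteq\forall S.Q_{s'}$ for each $S$-transition from $s$ to $s'$;
- $Q_s\sqsubseteq B$ for each final state $s$.

A model of the original ontology expands to a model of the new one. Interpret $Q_s$ by the endpoints of the paths from $A$ whose labels lead to $s$.

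Conversely, take a model of the new ontology and close its roles under $\mathcal R$. Only non-simple roles grow, so $\psi$ and all ABox atoms remain true. Every $R$-edge of the closure comes from a path whose label is accepted, so the axioms $A\sqsubseteq\forall R.B$ hold. Neither direction changes the domain or the names. ∎

Switch axioms are $\mathcal C^2$ sentences in which non-simple roles occur only positively, so they can be included in $\psi$. Hence the least closed language containing $\mathcal{SROIQ}$ is effectively finite-state too.

## 5 Conclusions and future work

We classified exact inference for guarded probabilistic HKBs with function symbols, under unique names, over all closed ontology languages. The deciding property is whether finite automata recognize consistency on ABoxes of bounded treewidth. If they do, all probabilities are algebraic. If they do not, guarded rules reach every probability that unrestricted rules can reach. Both $\mathcal{SROIQ}$ and $\mathcal C^2$ have the property effectively, so the probabilistic query answering proposed in [1] is possible for guarded rules over these logics.

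Our results concern computability. The search for templates in Theorem 13 gives no complexity bound, and a practical system would need a direct construction of the automata. We also leave open the classification of languages that are not closed, because Theorem 11 relies on the switch axioms.

## References

[1] M. Alberti, R. Zese, F. Riguzzi & E. Lamma (2022): An Iterative Fixpoint Semantics for MKNF Hybrid Knowledge Bases with Function Symbols. ICLP 2022, EPTCS 364, pp. 65–78.

[2] M. Alberti, E. Lamma, F. Riguzzi & R. Zese (2016): Probabilistic Hybrid Knowledge Bases under the Distribution Semantics. AI\*IA 2016.

[3] M. Alberti, E. Lamma, F. Riguzzi & R. Zese (2025): A Semantics for Probabilistic Hybrid Knowledge Bases with Function Symbols. Artif. Intell. 346, 104361.

[4] A. Amarilli, P. Bourhis & P. Senellart (2015): Provenance Circuits for Trees and Treelike Instances. ICALP 2015.

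[5] M. Bienvenu, B. ten Cate, C. Lutz & F. Wolter (2014): Ontology-Based Data Access: A Study through Disjunctive Datalog, CSP, and MMSNP. ACM Trans. Database Syst. 39(4).

[6] B. Courcelle (1990): The Monadic Second-Order Logic of Graphs I: Recognizable Sets of Finite Graphs. Inf. Comput. 85.

[7] T. Eiter & M. Šimkus (2010): FDNC: Decidable Nonmonotonic Disjunctive Logic Programs with Function Symbols. ACM Trans. Comput. Log. 11(2).

[8] H. Ganzinger & H. de Nivelle (1999): A Superposition Decision Procedure for the Guarded Fragment with Equality. LICS 1999.

[9] A. Gorlin, C. R. Ramakrishnan & S. A. Smolka (2012): Model Checking with Probabilistic Tabled Logic Programming. Theory Pract. Log. Program. 12. arXiv:1204.4736.

[10] E. Grädel, M. Otto & E. Rosen (1997): Two-Variable Logic with Counting is Decidable. LICS 1997.

[11] A. Hernich, C. Kupke, T. Lukasiewicz & G. Gottlob (2013): Well-Founded Semantics for Extended Datalog and Ontological Reasoning. PODS 2013.

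[12] I. Horrocks, O. Kutz & U. Sattler (2006): The Even More Irresistible SROIQ. KR 2006.

[13] Y. Kazakov (2008): RIQ and SROIQ Are Harder than SHOIQ. KR 2008.

[14] A. S. Kechris (1973): Measure and Category in Effective Descriptive Set Theory. Ann. Math. Logic 5.

[15] M. Knorr, J. J. Alferes & P. Hitzler (2011): Local Closed World Reasoning with Description Logics under the Well-Founded Semantics. Artif. Intell. 175.

[16] Y. N. Moschovakis (1974): Elementary Induction on Abstract Structures. North-Holland.

[17] B. Motik & R. Rosati (2010): Reconciling Description Logics and Rules. J. ACM 57(5).

[18] D. Niwiński, P. Parys & M. Skrzypczak (2024): On the Computability of Measures of Regular Sets of Infinite Trees. arXiv:2304.12158. Extended version of The Probabilistic Rabin Tree Theorem, LICS 2023.

[19] I. Pratt-Hartmann (2009): Data-Complexity of the Two-Variable Fragment with Counting Quantifiers. Inf. Comput. 207. arXiv:0806.1636.

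[20] M. O. Rabin (1969): Decidability of Second-Order Theories and Automata on Infinite Trees. Trans. Amer. Math. Soc. 141.

[21] F. Riguzzi & T. Swift (2013): Well-Definedness and Efficient Inference for Probabilistic Logic Programming under the Distribution Semantics. Theory Pract. Log. Program. 13.

[22] T. Sato (1995): A Statistical Learning Method for Logic Programs with Distribution Semantics. ICLP 1995.

[23] T. Sato & P. Meyer (2014): Infinite Probability Computation by Cyclic Explanation Graphs. Theory Pract. Log. Program. 14.

[24] J. S. Schlipf (1995): The Expressive Powers of the Logic Programming Semantics. J. Comput. Syst. Sci. 51.

[25] J. W. Thatcher & J. B. Wright (1968): Generalized Finite Automata Theory with an Application to a Decision Problem of Second-Order Logic. Math. Syst. Theory 2.

[26] A. Van Gelder (1993): The Alternating Fixpoint of Logic Programs with Negation. J. Comput. Syst. Sci. 47.

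[27] G. Zetzsche, D. Kuske & M. Lohrey (2017): On Boolean Closed Full Trios and Rational Kripke Frames. Theory Comput. Syst. 60.
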